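# Almost Sure Convergence of Asynchronous Cellular Learning Automata on Finite and Infinite Lattices

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The convergence theorem of Beigy and Meybodi for asynchronous cellular learning automata treats finitely many cells, through a differential equation obtained as the learning parameter tends to zero. We prove convergence of the learning process itself, with probability one, on every bounded-degree graph of subexponential growth, including the infinite lattice $Z^d$. For every potential rule, possibly after an affine rescaling of the rewards, the linear reward–inaction algorithm with an explicit two-level learning parameter converges to a deterministic and compatible configuration. With a constant parameter of any size in $(0,1)$ the limit is still deterministic, and it is compatible for binary rules that never penalize two actions at once. Ties and arbitrary interior initial configurations are allowed. On lattices, the expected distance travelled by each automaton is bounded independently of the number of cells.**

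## I. Introduction

A cellular automaton is an array of simple units, each of which reacts only to its neighbors. A learning automaton is a unit that holds a probability vector $p$ over finitely many actions and revises it in response to rewards. Under the linear reward–inaction algorithm $L_{R-I}$ with learning parameter $A$, an automaton that chooses action $r$ and receives the reward $\beta\in[0,1]$ makes the update

$$p\leftarrow p+A\beta\,(e_r-p),\tag{1}$$

where $e_r$ is the $r$th unit vector. An asynchronous cellular learning automaton (ACLA) has one learning automaton in each cell. Cells are activated at random, and a local rule computes their rewards from the most recent actions in their neighborhoods.

Beigy and Meybodi [1] defined this model on $Z^d$ and analyzed it for finitely many cells. Their Theorem 4 states that, when the rule has a potential and the parameter is sufficiently small, the ACLA converges to a stable and compatible configuration. Compatibility is the Nash equilibrium condition. Their Theorem 6 applies this to commutative rules and adds that the limit is deterministic. As in [2], the argument uses an ordinary differential equation (ODE) that approximates the process on bounded time intervals. It therefore does not determine the limit of the process. Commutativity alone also does not supply a potential, as we show in Section IV.

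More is now known about finite systems. For a single two-action automaton, Lamberton, Pagès and Tarrès [3] studied when $L_{R-I}$ locks onto the wrong action; see also [4]. The ODE is the replicator equation. In congestion games almost all of its trajectories approach weakly stable equilibria [5], [6], which can be mixed. Almost sure convergence is known for the Erev–Roth urn in two-player partnership games [7], and for exponential weights with added exploration in potential games [8]. Other payoff-based algorithms reach pure equilibria of finite weakly acyclic games through experimentation [9]. We know of no almost sure convergence theorem for $L_{R-I}$ that gives a deterministic compatible limit for all potential rules, or that covers interacting automata on an infinite lattice.

We prove two such theorems. They hold on finite and infinite lattices, for uniform and nonuniform potential rules in which two actions never both receive reward zero.

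1. With any constant parameter $a\in(0,1)$, every cell eventually keeps one action and is rewarded for it. For binary rules the limit is compatible (Theorem 2).
2. If the parameter at iteration $k$ equals a small constant $a$ with probability $1/k$, and $c/k$ otherwise, then the limit is deterministic and compatible for general rewards (Theorem 3).

The second theorem leaves the update (1) unchanged. Some departure from the usual parameters is needed, because every constant or power-law parameter fails for some rule (Section V).

Two ideas come from other fields. Bounding the number of local changes by an energy is familiar from zero-temperature spin dynamics [10], and weighting that energy by distance comes from majority dynamics [11], [12]. The two-level parameter is suggested by population models with rare large reproduction events, in which sufficiently strong selection fixes the better type with probability one [13], [14].

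Section II describes the model and Section III proves the convergence theorems. Section IV treats commutative rules, Section V gives examples, and Section VI concludes.

## II. Asynchronous Cellular Learning Automata on a Graph

The cells are the vertices of a finite or countable graph. The neighborhood $N(i)$ consists of $i$ and its neighbors and has at most $\bar m$ elements. An asymmetric neighborhood on $Z^d$ can be enlarged to fit this description. Each cell has between $2$ and $m$ actions. The rule assigns to cell $i$ a reward $F^i(\alpha)\in[0,1]$ that depends only on the actions $\alpha_j$, $j\in N(i)$.

The initial actions $\alpha(0)$ are arbitrary. The initial vectors $p_i(1)$ have positive entries and are otherwise arbitrary. At iteration $k\ge1$, cell $i$ is active with probability $\rho_i\in[\rho,1]$, where $\rho>0$. An inactive cell keeps its action and its vector. An active cell draws $\alpha_i(k)$ from $p_i(k)$, by locating a uniform variable $\omega_i(k)$ in the partition of $[0,1]$ into consecutive intervals of lengths $p_{ir}(k)$. It then sets

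$$p_i(k+1)=p_i(k)+A_i(k)\,F^i(\alpha(k))\,\big(e_{\alpha_i(k)}-p_i(k)\big).\tag{2}$$

All activations, uniform variables and parameters $A_i(k)$ are independent. The case $\rho=1$ is the synchronous model.

### A. Definitions and Notations

Let $d_{ir}(p)$ be the mean of $F^i(r,\alpha_{-i})$ when the neighbors draw independently from their vectors, and let $D_i=\sum_r p_{ir}d_{ir}$.

*Definition 1:* A configuration is *deterministic* if $p_i=e_{\alpha_i}$ for every $i$, and we then identify it with $\alpha$. It is *compatible* if $F^i(\alpha)\ge F^i(r,\alpha_{-i})$ for all $i$ and $r$. An action is *rewarded* when its reward is positive. A rule is *binary* if all its values lie in $\{0,1\}$.

*Definition 2:* A rule is *admissible* if it takes finitely many values, and no two actions of a cell are both unrewarded against the same actions of its neighbors. Its *margin* $\gamma\in(0,1]$ is the least distance between two distinct numbers among its values and $0$.

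A uniform rule, or a rule on a finite graph, takes finitely many values. Replacing such a rule $F$ by $(1+F)/2$ makes it admissible and preserves compatibility and the potential property defined next. Some restriction on zero rewards is necessary, since under $F\equiv0$ the vectors never move.

Let $Z_j$ be the operator that sets the argument $\alpha_j$ to the first action of cell $j$, and let $\nabla_j=1-Z_j$.

*Definition 3:* A rule is a *potential rule* if $\nabla_i\nabla_jF^i=\nabla_i\nabla_jF^j$ for all $i\ne j$.

This is the four-cycle condition of Monderer and Shapley [15]. It follows from the hypothesis $\partial\mathcal D/\partial p_{ir}=c'd_{ir}$ of [1, Theorem 4], because integration along an edge of the configuration space gives $\nabla_i\mathcal D=c'\nabla_iF^i$. The following expansion is standard; compare [16].

*Lemma 1:* For a potential rule there are functions $\Phi_S(\alpha_S)$, indexed by the nonempty cliques $S$, such that $|\Phi_S|\le2^{\bar m}$ and $\sum_{S\ni i}\Phi_S-F^i$ does not depend on $\alpha_i$.

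*Proof:* For a finite set $S$ and $i\in S$, put $\Phi_S=\prod_{j\in S}\nabla_j\prod_{j\notin S}Z_j\,F^i$. By Definition 3 this does not depend on the choice of $i\in S$. It vanishes unless $S\subseteq N(i)$ for every $i\in S$, and it is bounded by $2^{|S|}$. Since $\nabla_j+Z_j=1$, we have $\sum_{S\ni i}\Phi_S=F^i-Z_iF^i$. ∎

*Definition 4:* An admissible rule has a *weak potential* if there are clique functions $\Phi_S$, bounded by a constant $M$, with the following property. Whenever $F^i(\alpha)=0$, any change of $\alpha_i$ raises $\sum_{S\ni i}\Phi_S$ by at least $\gamma$.

By Lemma 1, every admissible potential rule has a weak potential.

*Definition 5:* The graph has *subexponential growth* if
$$W_o(\theta)=\sum_je^{-\theta\,\mathrm{dist}(o,j)}<\infty$$
for every cell $o$ and every $\theta>0$.

This holds for all finite graphs and for $Z^d$. On boxes and tori with a fixed neighborhood shape, $W_o(\theta)$ is bounded independently of their size.

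Given $o$ and $0<\theta\le1$, put $w_i=e^{-\theta\,\mathrm{dist}(o,i)}$ and $w_S=\max_{i\in S}w_i$, and define the weighted energy $\Psi=\sum_Sw_S\Phi_S$. Then

$$w_i\le w_S\le(1+2\theta)w_i\quad(i\in S),\qquad|\Psi|\le CW_o(\theta).\tag{3}$$

Throughout, $C$ and $c_1$ denote positive constants that depend only on $m,\bar m,\rho,\gamma,M$ and the learning constants $a,c$. They do not otherwise depend on the graph, and they do not depend on the initial state.

## III. Behavior of the Learning Process

The rule is admissible throughout this section. We study the two choices of parameter in turn, then stability, and finally state the main theorems.

### A. Constant Learning Parameter

Let $A_i(k)=a\in(0,1)$ and put $b=a\gamma$ and $U=\lceil1/b\rceil$. Each rewarded update has step size between $b$ and $a$. The process of vectors and current actions is a time-homogeneous Markov process. The estimates below hold from every state, so they also apply after stopping times. No potential is assumed in this subsection.

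The *favorite* $\phi_i(k)$ is the first action that maximizes $p_i(k)$, and $x_i=1-p_{i\phi_i}$. A *deviation* is an activation at which the cell does not choose its favorite. An *upset* is a rewarded deviation. Between upsets, the favorite stays the same and $x_i$ does not increase.

A deviation is *needless* if the favorite would have been rewarded against the current actions of the neighbors. By admissibility, every deviation that is not needless is an upset.

*Lemma 2:* Starting from $x_i=x$, the expected number of needless deviations of $i$, up to and including its first upset, is at most $mx/b$. Consequently, over any fixed finite or infinite interval of iterations,

$$\mathrm E[\text{deviations of }i]\le C\big(1+\mathrm E[\text{upsets of }i]\big).\tag{4}$$

*Proof:* Consider an iteration at which $i$ is active and its favorite would be rewarded. This event does not depend on the draw of $i$. A needless deviation then has probability $x_i$. With probability at least $1/m$ the favorite is chosen, and $x_i$ falls by at least $bx_i$. These decreases sum to at most $x$ before the first upset, which proves the first claim. Apply it at the start of the interval and after each upset to obtain (4). ∎

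*Lemma 3:* Let $0<\delta<1/2$, and let $T$ be the least integer with $(1-b)^T\le\delta$. Let $B\supseteq N(j)$ have at most $\bar m^2$ cells. With probability at least $(\rho\delta/m)^{\bar m^2T}$, the following holds for the next $T$ iterations. All cells of $B$ are always active, those other than $j$ always choose their favorites, and at the end $j$ holds its favorite and $x_j\le\delta$.

*Proof:* If $x_j\le\delta$ already, let $j$ choose its favorite too. Otherwise two actions of $j$ have probability at least $\delta/m$. One of them, say $r$, is rewarded against the favorites of the neighbors. Let $j$ choose $r$ each time. Its probability increases and ends at $1-\delta$ or more. Each prescribed activation and choice has conditional probability at least $\rho\delta/m$. ∎

*Lemma 4:* The expected number of deviations of a cell $j$ in $L\ge3$ consecutive iterations is at most $CL^{1/4}$.

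*Proof:* Put $K=2/(\rho b)$, and fix $\delta\in(0,1/2)$ with $(1-\delta)^{\bar mK}\ge e^{-1/4}$. Just after an upset, two actions of $j$ have probability at least $\min\{b,(1-a)/m\}$. From that moment consider the following three steps.

First, apply Lemma 3 to each neighbor of $j$ in turn, with $B$ the ball of radius two around $j$. This succeeds with probability at least $c_1$, and $j$ has no upset meanwhile. Afterwards each neighbor $j'$ holds its favorite and has $x_{j'}\le\delta$. The two actions of $j$ still have probability at least
$$x'=(1-a)^{\bar mT}\min\{b,(1-a)/m\}.$$
One of them, say $r$, is rewarded against the favorites of the neighbors.

Second, during the next $\ell=\lceil K\log L\rceil$ iterations, require that no neighbor deviates, that $j$ is active at least $\rho\ell/2$ times, and that it always chooses $r$. The condition on activations has probability at least $\rho/2$. Given the activations, the other conditions have probability at least
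$$(1-\delta)^{\bar m\ell}\prod_{u\ge0}\big(1-(1-x')(1-b)^u\big)\ \ge\ c_1L^{-1/4}.$$
Since $(1-b)^U<1/2$, at most $U$ of these choices are upsets. At the end, $1-p_{jr}\le(1-b)^{\rho\ell/2}\le1/L$.

Third, require that $j$ does not deviate for $L$ more iterations. This has probability at least $(1-1/L)^L\ge1/4$.

Thus, after every upset, there is probability at least $c_1L^{-1/4}$ that at most $U$ upsets occur in the next $L$ iterations. The probability of at least $1+(U+1)h$ upsets in the given interval is therefore at most $(1-c_1L^{-1/4})^h$. Sum over $h$ and use (4). ∎

The next lemma uses this bound to show that a nearly deterministic cell rarely wakes up while a neighbor is moving.

A *trial of level $L$* for cell $i$ starts from a state with $x_i\le1/L$. Let $\sigma$ be the iteration of the next deviation of $i$, and put $s=\alpha_i(\sigma)$ and $\ell=\lceil L^{1/4}\rceil$. Call iteration $k$ *calm* if every neighbor $j$ has $x_j(k)\le L^{-1/2}$ and $\alpha_j(k)=\phi_j(k)$. If $\sigma=\infty$, the trial lasts forever. Otherwise it ends and *fails* at the first of the following events:

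- (F1) The deviation at $\sigma$ is needless, or $\sigma$ is not calm.
- (F2) At an iteration in $(\sigma,\sigma+\ell]$, a neighbor deviates or $i$ chooses an action outside $\{\phi_i(\sigma),s\}$.
- (F3) Iteration $\sigma+\ell$ ends with $1-p_{is}>1/(2L)$.

If $\sigma<\infty$ and none of these occurs, the trial ends after iteration $\sigma+\ell$ and is called an *episode*.

*Lemma 5:* For all integers $L$ above a constant, a trial fails with probability at most $CL^{-1/4}$ and contains at most $U+1$ upsets of $i$. In an episode the favorite of $i$ changes exactly once. At the iteration $k$ of that change, $F^i(\phi(k))=0$ and no neighbor changes its favorite.

*Proof:* We first count the iterations that are not calm in a window of length $L$. Whenever $x_j>L^{-1/2}$, cell $j$ deviates with probability at least $\rho L^{-1/2}$. By Lemma 4, the expected number of such iterations is at most $CL^{3/4}$.

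If $\alpha_j(k)\ne\phi_j(k)$, then the latest activation of $j$ was a deviation, or $j$ has not yet been active in the window. The mean wait for an activation is at most $1/\rho$. So these iterations have expected number at most $CL^{1/4}$. From any state, a window thus contains on average at most $CL^{3/4}$ iterations that are not calm.

Number the iterations of the trial from $1$, and put $g(k)=\mathrm E[x_i(k)\mathbf 1\{\sigma\ge k\}]$. This sequence is nonincreasing, and $\rho_i\sum_kg(k)=\Pr(\sigma<\infty)\le1$. Given the past, calmness at $k$ is independent of the activation and draw of $i$ at $k$. Divide time into windows of length $L$. On $\{\sigma\ge k\}$, bound $x_i(k)$ by its value at the start of the window. This gives
$$\Pr(\sigma<\infty,\ \sigma\text{ not calm})\le CL^{3/4}\sum_{h\ge0}g(1+hL)\le CL^{3/4}\Big(\frac1L+\frac1{\rho L}\Big).$$
By Lemma 2, the first deviation is needless with probability at most $m/(bL)$. Hence (F1) has probability at most $CL^{-1/4}$.

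Suppose that $\sigma<\infty$ and (F1) does not occur. Until (F2) occurs, the neighbors hold their favorites and have $x_j\le L^{-1/2}$. The old favorite of $i$ is then unrewarded, and $s$ is rewarded. Also $p_{is}\ge b$, and the remaining actions of $i$ have total probability at most $1/L$. So (F2) has probability at most $\bar m\ell L^{-1/2}$.

During the same period, each iteration produces a choice of $s$ with conditional probability at least $\rho b$. For large $L$ we have $(1-b)^{\rho b\ell/2}\le1/(2L)$. By the Chernoff bound, failure through (F3) has probability at most $e^{-\rho b\ell/8}$.

Apart from the final iteration of a failed trial, every upset is a rewarded choice of $s$. After at most $U$ such choices, $s$ is the favorite and remains so until the trial ends. The other actions keep their proportions, so none of them overtakes the old favorite. This proves the remaining claims. ∎

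We can now show that, up to a bounded expected number of exceptions per cell, the favorites change by improvements made one neighbor at a time.

*Theorem 1:* For every admissible rule and every $a\in(0,1)$, the upsets of each cell can be divided into those lying in disjoint episodes and a set of *exceptional* upsets of expected size at most $C$.

*Proof:* Choose $L_0$ so large that the failure bounds of Lemma 5 at the levels $L_0,2L_0,4L_0,\dots$ sum to at most $1/2$. Take $T$ from Lemma 3 with $\delta=1/L_0$.

Observe the cell in blocks of $T$ iterations, until a block ends with $x_i\le1/L_0$. By Lemma 3 the expected number of blocks is bounded. Then observe successive trials of levels $L_0,2L_0,\dots$. An episode always ends in a state from which the next trial can start. If a trial fails, begin the whole procedure again.

Each run is the last with conditional probability at least $1/2$. Declare exceptional all upsets in the blocks and in failed trials. A block contains at most $T$ of them, and a failed trial at most $U+1$. ∎

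### B. Two-Level Learning Parameter

Fix $a>0$ and $c>0$ with

$$c\le\tfrac14,\qquad\lambda:=-\log(1-a)<c\gamma,\tag{5}$$

and let

$$A_i(k)=\begin{cases}a&\text{with probability }1/k\quad(\text{a }\textit{jump}),\\ c/k&\text{otherwise.}\end{cases}\tag{6}$$

Both $a$ and $c$ can be taken arbitrarily small. With $\mu_k=\mathrm EA_i(k)$ we have

$$a/k\le\mu_k\le1/k,\qquad\mathrm EA_i(k)^2\ge a^2\mu_k.\tag{7}$$

The second moment is thus comparable to the first, which will force a deterministic limit. The frequent small steps will let a neglected good action recover. We first deal with the fact that the actions of inactive neighbors are out of date.

*Lemma 6:* Let $h(p,\alpha)$ depend only on the cells of $N(i)$, and let it be bounded and Lipschitz in $p$, with constants depending only on $m$ and $\bar m$. Let $\bar h(p)$ be its mean when the actions are drawn independently from $p$. Then
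$$\big|\mathrm E[h(p(k),\alpha(k))\mid i\text{ active at }k]-\mathrm E\bar h(p(k))\big|\le Ck^{-1/2}.$$

*Proof:* Put $l=k-\lfloor\sqrt k/2\rfloor$ and $s_j=\sum_{u=l}^{k-1}A_j(u)$. Then $\mathrm Es_j\le k^{-1/2}$, and $|p_j(u)-p_j(l)|_1\le2s_j$ for $l\le u\le k$.

Let $k_j$ be the last activation of $j$ in $[l,k]$, with $k_j=k$ if there is none. Draw $\tilde\alpha_j$ from $p_j(l)$ using $\omega_j(k_j)$. Condition on the history before $l$ and on all activations and parameters. The variables $\omega_j(k_j)$ remain independent and uniform, so $h(p(l),\tilde\alpha)$ has conditional mean $\bar h(p(l))$.

We can have $\tilde\alpha_j\ne\alpha_j(k)$ only if $j$ was inactive throughout $[l,k]$, or if $\omega_j(k_j)$ lies within $2s_j$ of a division point of the partition for $p_j(l)$. Given that $i$ is active at $k$, this has probability at most $(1-\rho)^{k-l}+4m\,\mathrm Es_j\le Ck^{-1/2}$. Replacing $p(l)$ by $p(k)$ in $h$ and $\bar h$ costs a further $Ck^{-1/2}$ in expectation. ∎

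Define
$$q_i=1-|p_i|_2^2,\qquad v_i=\sum_rp_{ir}(d_{ir}-D_i)^2,\qquad\xi_i=F^i(\alpha)(e_{\alpha_i}-p_i).$$
The vector $p_i$ is a unit vector exactly when $q_i=0$. A bar denotes the mean used in Lemma 6.

*Lemma 7:* With $\eta=\gamma^2/(64m)$,
$$\overline{\langle d_i,\xi_i\rangle}=v_i,\qquad\big|\overline{\langle p_i,\xi_i\rangle}\big|\le\sqrt{v_iq_i},\qquad\overline{|\xi_i|_1}\le2q_i,\qquad\overline{|\xi_i|_2^2}+v_i\ge\eta q_i.$$

*Proof:* We drop the index $i$. For any vector $y$, the mean of $\langle y,\xi\rangle$ is the covariance of $d_r$ and $y_r$ when $r$ has law $p$. Taking $y=d$ gives the first claim. The variance of $p_r$ is $\frac12\sum_{r,s}p_rp_s(p_r-p_s)^2\le q$, so the Cauchy–Schwarz inequality gives the second. The third follows from $\sum_rp_r|e_r-p|_1=2q$.

For the last claim, let $f$ be the favorite. Then $p_f\ge1/m$, $q\le2\sum_{r\ne f}p_r$, and $p_r\le1/2$ for $r\ne f$. Jensen's inequality and the identity $v=\frac12\sum_{r,s}p_rp_s(d_r-d_s)^2$ give
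$$\overline{|\xi|_2^2}\ge\tfrac14\sum_{r\ne f}p_rd_r^2,\qquad v\ge\tfrac1m\sum_{r\ne f}p_r(d_f-d_r)^2.$$
By admissibility, $d_r+d_f\ge\gamma$ for $r\ne f$, and hence $\gamma^2\le8d_r^2+2(d_f-d_r)^2$. Multiplying by $p_r$ and summing yields $\gamma^2q/2\le32\,\overline{|\xi|_2^2}+2mv$. ∎

*Lemma 8:* For a potential rule on a graph of subexponential growth, there is $\theta>0$, depending only on $m,\bar m,\gamma,a$, such that
$$\sum_{k\ge1}\frac{\mathrm Eq_o(k)}k\le CW_o(\theta)\qquad\text{for every cell }o.$$

*Proof:* Extend the functions of Lemma 1 multilinearly to probability vectors. Put $\kappa=a^2\eta/4$ and
$$V(p)=\Psi(p)+\kappa\sum_iw_i|p_i|_2^2.$$
Let $\Delta_i=p_i(k+1)-p_i(k)$. Its entries sum to zero. By Lemma 1 and (3), the part of the increment of $\Psi$ that involves $\Delta_i$ alone is at least
$$w_i\big(\langle d_i,\Delta_i\rangle-C_0\theta|\Delta_i|_1\big),\qquad C_0=2\cdot4^{\bar m}.$$
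Every other term in the increment of a $\Phi_S$ is bounded by $CA_i(k)A_j(k)$ for two distinct cells of $S$, and so has absolute mean at most $Ck^{-2}$. Therefore
$$\mathrm E[V(p(k+1))-V(p(k))]\ge\sum_iw_i\Big(\mathrm E\big[\langle d_i,\Delta_i\rangle-C_0\theta|\Delta_i|_1+2\kappa\langle p_i,\Delta_i\rangle+\kappa|\Delta_i|_2^2\big]-Ck^{-2}\Big).$$
All sums converge absolutely because $\sum_iw_i<\infty$.

For an active cell, $\Delta_i=A_i(k)\xi_i$, and $A_i(k)$ is independent of $p(k)$, $\alpha(k)$ and the activations. By (7) and Lemmas 6 and 7, the inner expectation is at least
$$\rho_i\mu_k\,\mathrm E\Big[v_i-2C_0\theta q_i-2\kappa\sqrt{v_iq_i}+\kappa a^2\,\overline{|\xi_i|_2^2}\Big]-Ck^{-3/2}.$$
Now $2\kappa\sqrt{v_iq_i}\le v_i/2+2\kappa^2q_i$. Since $\kappa a^2\le1/2$, Lemma 7 also gives
$$v_i/2+\kappa a^2\,\overline{|\xi_i|_2^2}\ge\kappa a^2\eta q_i=4\kappa^2q_i.$$
Choose $\theta=\kappa^2/(2C_0)$. The bracket is then at least $\kappa^2q_i$, so
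$$\mathrm E[V(p(k+1))-V(p(k))]\ge\frac{\rho a\kappa^2}k\sum_iw_i\,\mathrm Eq_i(k)-CW_o(\theta)k^{-3/2}.$$
Sum over $k$, and use $|V|\le CW_o(\theta)$ and $w_o=1$. ∎

*Lemma 9:* Fix a cell $i$ and an action $s$. Let $I_k$ indicate that $i$ is active at $k$ and does not jump, and let
$$G_k=F^i(s,\alpha_{-i}(k))-\sum_rp_{ir}(k)F^i(r,\alpha_{-i}(k)).$$
Then, almost surely,
$$\limsup_{k\to\infty}\frac1{\log k}\sum_{l\le k}\frac{I_lG_l}l\le\frac{\rho_i\lambda}c.$$

*Proof:* Write $y_k=p_{is}(k)$. By the strong law for independent variables, the number of jumps that $i$ makes while active up to iteration $k$ is $(\rho_i+o(1))\log k$. Each lowers $\log y_k$ by at most $\lambda$. Any other step at iteration $l$ multiplies $y_l$ by at least $1-c/l$. Hence $y_k\ge k^{-c-\lambda-o(1)}$. By (5), $c+\lambda<1/2$, so

$$\sum_k(ky_k)^{-2}<\infty\quad\text{almost surely.}\tag{8}$$

When $I_k=1$ we have $y_{k+1}=y_k(1+z_k)$, where
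$$z_k=\frac ck\,F^i(\alpha(k))\Big(\frac{\mathbf 1\{\alpha_i(k)=s\}}{y_k}-1\Big).$$
Here $|z_k|\le1/(ky_k)$ and $z_k\ge-1/4$, so $\log(1+z_k)\ge z_k-z_k^2$.

Condition on all randomness up to iteration $k$ except $\omega_i(k)$. The conditional mean of $I_kz_k$ is $cI_kG_k/k$. By (8) the conditional variances have a finite sum, so the martingale formed by the centered terms converges almost surely. Also $\sum_kI_kz_k^2<\infty$. It follows that
$$0\ge\log y_{k+1}\ge c\sum_{l\le k}\frac{I_lG_l}l-(\rho_i\lambda+o(1))\log k.\qquad∎$$

### C. The Stability Property

In [1], stability is read from the linearization of the mean ODE, which in our time scale is $\dot p_{ir}=\rho_ip_{ir}(d_{ir}-D_i)$. A rule has *no ties* if distinct actions of a cell always receive distinct rewards against the same actions of its neighbors.

*Lemma 10:* At a deterministic compatible configuration $\alpha^*$, the linearized ODE is diagonal with nonpositive entries. If the rule has no ties, then $\alpha^*$ is exponentially stable in the supremum norm over the cells.

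*Proof:* In the coordinates $p_{ir}$, $r\ne\alpha_i^*$, the linearization is diagonal with entries $\rho_i\big(F^i(r,\alpha^*_{-i})-F^i(\alpha^*)\big)\le0$, as in [1, Lemma 7].

Suppose there are no ties, and put $y_i=1-p_{i\alpha_i^*}$. If $\sup_jy_j\le\gamma/(4\bar m)$, each $d_{ir}$ is within $\gamma/4$ of its value at $\alpha^*$. Hence $\dot y_i\le-\frac12\rho\gamma\,y_i(1-y_i)$ for all $i$. ∎

With ties there may be no asymptotically stable configuration at all, as a constant rule shows.

### D. Convergence Results

Let $\Lambda_o=\sum_k|p_o(k+1)-p_o(k)|_1$ be the total distance travelled by the automaton in cell $o$.

**Theorem 2:** *Let the graph have subexponential growth. Let the rule be admissible and have a potential, or only a weak potential. Let the learning parameter be any constant $a\in(0,1)$.*

1. *Almost surely there is a configuration $\alpha^*$ such that, for every cell $i$, we have $\alpha_i(k)=\alpha_i^*$ for all large $k$, $p_i(k)\to e_{\alpha_i^*}$, and $F^i(\alpha^*)>0$. If the rule is binary, $\alpha^*$ is compatible.*
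2. *There is $\theta>0$, depending only on $\bar m,\gamma,M$, such that $\mathrm E\Lambda_o$ and the expected number of deviations of $o$ are at most $CW_o(\theta)$.*
3. *On a finite graph, the limit is almost surely compatible if and only if every deterministic configuration that rewards all cells is compatible.*

*Proof:* Consider $\Psi(\phi(k))$, formed from the weak potential. By Lemma 5, a change of favorite within an episode is made by a cell with $F^i(\phi(k))=0$ whose neighbors keep their favorites. By (3), it raises $\Psi$ by at least $(\gamma-2^{\bar m+2}M\theta)w_i$. Fix $\theta$ so that this is at least $\gamma w_i/2$.

Every other change of favorite occurs at an exceptional upset and lowers $\Psi$ by at most $Cw_i$. Simultaneous changes can be applied one at a time, starting with those in episodes, and the resulting series converges absolutely. Since $|\Psi|\le CW_o(\theta)$, Theorem 1 gives
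$$\sum_iw_i\,\mathrm E[\text{episodes of }i]\le CW_o(\theta).$$
An episode has at most $U+1$ upsets. Thus the expected number of upsets of $o$ is at most $CW_o(\theta)$, and by (4) so is its expected number of deviations. An upset moves $p_o$ by at most $2$. Between upsets, $p_o$ moves monotonically along a segment of length at most $2$. This proves part 2.

Almost surely, then, each cell deviates finitely often, and so eventually holds one action $\alpha_i^*$. If $F^i(\alpha^*)=0$, then $p_i(k)$ is eventually a constant vector with positive entries. The conditional Borel–Cantelli lemma would give infinitely many deviations, a contradiction. Hence $F^i(\alpha^*)>0$, and (2) gives $p_i(k)\to e_{\alpha_i^*}$. For a binary rule every cell then has the largest possible reward. This proves part 1.

Finally, let the graph be finite and let $\alpha$ reward all cells. The probability that all cells are active at the first iteration, and that each cell $i$ always chooses $\alpha_i$, is at least
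$$\prod_i\rho\prod_{u\ge0}\big(1-(1-p_{i\alpha_i}(1))(1-b)^u\big)>0.$$
Together with part 1 this proves part 3. ∎

**Theorem 3:** *Let the graph have subexponential growth, let the rule be an admissible potential rule, and let the learning parameter satisfy (5) and (6). Then, from every initial configuration with positive entries, the ACLA converges almost surely, in every cell, to a configuration that is deterministic and compatible. If the rule has no ties, the limit is exponentially stable. Moreover, $\mathrm E\Lambda_o\le CW_o(\theta)$, with $\theta$ as in Lemma 8.*

*Proof:* An active cell draws its own action afresh. Hence (2) and (7) give $\mathrm E|p_o(k+1)-p_o(k)|_1\le2\,\mathrm Eq_o(k)/k$. Lemma 8 now bounds $\mathrm E\Lambda_o$, so $p_o(k)$ converges almost surely. Since $\sum_kq_o(k)/k<\infty$ almost surely, its limit is a unit vector $e_{\alpha_o^*}$. There are countably many cells, so this holds for all of them at once.

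Fix $i$ and $s$, and use the notation of Lemma 9. For a neighbor $j$, apply Lemma 6 to $h=1-p_{j\alpha_j}$, for which $\bar h=q_j$. With Lemma 8 this gives
$$\mathrm E\sum_k\frac{I_k}k\big(1-p_{j\alpha_j(k)}(k)\big)<\infty.$$
For large $k$, the last factor exceeds $1/2$ whenever $\alpha_j(k)\ne\alpha_j^*$. So the sum of $I_k/k$ over iterations at which some neighbor differs from $\alpha^*$ is finite almost surely.

Along the remaining iterations, $G_k$ tends to $F^i(s,\alpha^*_{-i})-F^i(\alpha^*)$. Also $|G_k|\le1$ and $\sum_{l\le k}I_l/l=(\rho_i+o(1))\log k$. Lemma 9 therefore yields
$$F^i(s,\alpha^*_{-i})-F^i(\alpha^*)\le\lambda/c<\gamma.$$
By the definition of the margin, the left side is at most zero. Thus $\alpha^*$ is compatible, and stability follows from Lemma 10. ∎

## IV. Convergence under Commutative Rules

We call a uniform rule commutative if it is unchanged by permutations of its arguments. For the linear ACLA, the proof of [1, Theorem 6] uses the identity $\partial\mathcal D/\partial p_{ir}=3d_{ir}$, where $\mathcal D=\sum_jD_j$. In general the left side also depends on the cells $i\pm2$, and the conclusion itself can fail.

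*Proposition 1:* There is an admissible commutative rule on a ring that has no deterministic compatible configuration.

*Proof:* Take $n\ge4$ cells, with $n$ not divisible by $3$, and actions $0,1,2$. Give cell $i$ reward $1$ if $\alpha_{i-1}+\alpha_i+\alpha_{i+1}\equiv1\pmod3$, and reward $1/2$ otherwise. Each cell can always obtain reward $1$, so compatibility requires all $n$ congruences. Their sum is $0\equiv n\pmod3$, which is false. ∎

A further hypothesis is therefore needed, whatever learning algorithm is used. Theorems 2 and 3 give the following.

*Theorem 4:* Let the graph have subexponential growth and neighborhoods of size $\bar m\ge2$, and let the rule be commutative and admissible. The ACLA converges almost surely to a deterministic compatible configuration in each of these cases.

1. The parameter satisfies (5) and (6), and either adjacent cells have the same neighborhood, or $F^i=\sum_{\{j,l\}\subseteq N(i)}\psi(\alpha_j,\alpha_l)$ for a symmetric function $\psi$, the sum being over pairs of distinct cells.
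2. The parameter is any constant in $(0,1)$, the actions are $0$ and $1$, and $F^i=f\big(\sum_{j\in N(i)}\alpha_j\big)$ is binary, where $f$ has at most one zero or vanishes exactly at $0$ and $\bar m$.

*Proof:* In case 1, either adjacent cells receive the same reward, or both sides of the identity in Definition 3 equal $\nabla_i\nabla_j\psi(\alpha_i,\alpha_j)$ for adjacent $i,j$. For nonadjacent cells both sides vanish. So Theorem 3 applies.

In case 2 we exhibit a weak potential and apply Theorem 2. If $f$ has no zero, take all $\Phi_S=0$. If its only zero is $z$, take
$$\Phi_{\{i,j\}}=2\alpha_i\alpha_j,\qquad\Phi_{\{i\}}=-(2z-1)\alpha_i.$$
An unrewarded cell with action $0$ has $z$ neighbors with action $1$, and one with action $1$ has $z-1$ such neighbors. In both situations, switching raises the sum by $1$. If the zeros are $0$ and $\bar m$, take $\Phi_{\{i,j\}}=\mathbf 1\{\alpha_i\ne\alpha_j\}$. An unrewarded cell agrees with all its neighbors, so switching raises the sum by $\bar m-1$. ∎

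The linear ACLA has eight admissible binary commutative rules with two actions. Case 2 covers all of them except the two parity rules.

## V. Examples

*Example 1 (agreement with ties).* On $Z^d$ with nearest neighbors and any finite action set, let $F^i$ be the fraction of cells in $N(i)$, including $i$, that hold action $\alpha_i$. This is an admissible potential rule with $\gamma=1/(2d+1)$. Theorem 3 applies with $c=1/4$ and $a=1/(16d+8)$, for every size of lattice.

With two actions, one can instead give reward $1$ when at least half of the neighbors agree with the cell, and $0$ otherwise. The number of agreeing edges is a weak potential, so Theorem 2 applies for every $a\in(0,1)$. In both models all cells converge. By contrast, in zero-temperature Glauber dynamics on $Z^2$ from independent unbiased spins, every spin flips infinitely often [10].

*Example 2 (power-law parameters fail).* Let $A_i(k)=ak^{-\tau}$ with $0<a<1$ and $\tau\ge0$, and let two-action cells ignore their neighbors. Both effects below are known for a single automaton [3].

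If $\tau<1$, give the actions rewards $1/2$ and $1$. As long as the worse action is chosen, the probability of the better one decays like $\exp(-c_1k^{1-\tau})$, for almost every activation sequence. This is summable, so with positive probability the better action is never chosen.

If $\tau>1/2$, give both actions reward $1$. Then $\mathrm Eq_i(k+1)=(1-\rho_ia^2k^{-2\tau})\,\mathrm Eq_i(k)$, which has a positive limit. With positive probability the limit is not deterministic. So no value of $\tau$ can replace (6) in Theorem 3.

*Example 3 (the growth condition is needed).* On the rooted $3$-regular tree, use two actions and either model of Example 1, with a parameter allowed by the corresponding theorem. Suppose level $l$ is frozen at the action $l\bmod2$. The finite system of the earlier levels then has only one deterministic compatible configuration, in which all cells take that action. By Theorem 2 or 3, there is an iteration $k_l>k_{l-1}$ at which the root gives that action probability at least $3/4$, except on an event of probability at most $2^{-l}$.

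Choose the initial state level by level. Start level $l$ at the action $l\bmod2$. Make its other action so unlikely that no cell of that level chooses it by iteration $k_l$, except with probability $2^{-l}$. Until such a choice occurs, the earlier levels evolve as in the frozen system. By the Borel–Cantelli lemma, the root almost surely fails to converge.

## VI. Conclusions

For admissible potential rules, the ACLA converges with probability one on every bounded-degree graph of subexponential growth. A constant learning parameter gives a deterministic limit, which is compatible for binary rules. The two-level parameter gives a deterministic compatible limit for general rewards, under a smallness condition that involves only the margin of the rule. Our bounds concern the total motion of each automaton and do not estimate the time of convergence. The behavior of the two parity rules under a constant parameter is also left open.

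## References

[1] H. Beigy and M. R. Meybodi, "Asynchronous Cellular Learning Automata," in *Proc. 10th Annual Conference of the Computer Society of Iran*, 2005.

[2] P. S. Sastry, V. V. Phansalkar, and M. A. L. Thathachar, "Decentralized Learning of Nash Equilibria in Multi-Person Stochastic Games with Incomplete Information," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 24, 1994.

[3] D. Lamberton, G. Pagès, and P. Tarrès, "When Can the Two-Armed Bandit Algorithm Be Trusted?," *Annals of Applied Probability*, vol. 14, 2004. arXiv:math/0407128.

[4] P. Tarrès and P. Vandekerkhove, "On Ergodic Two-Armed Bandits," *Annals of Applied Probability*, vol. 22, 2012. arXiv:0905.0463.

[5] R. Kleinberg, G. Piliouras, and É. Tardos, "Multiplicative Updates Outperform Generic No-Regret Learning in Congestion Games," in *Proc. STOC*, 2009.

[6] I. Panageas and G. Piliouras, "Average Case Performance of Replicator Dynamics in Potential Games via Computing Regions of Attraction," in *Proc. ACM EC*, 2016. arXiv:1403.3885.

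[7] E. Hopkins and M. Posch, "Attainability of Boundary Points under Reinforcement Learning," *Games and Economic Behavior*, vol. 53, 2005.

[8] A. Héliou, J. Cohen, and P. Mertikopoulos, "Learning with Bandit Feedback in Potential Games," in *Advances in Neural Information Processing Systems*, pp. 6369–6378, 2017.

[9] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, "Payoff-Based Dynamics for Multiplayer Weakly Acyclic Games," *SIAM Journal on Control and Optimization*, vol. 48, 2009.

[10] S. Nanda, C. M. Newman, and D. L. Stein, "Dynamics of Ising Spin Systems at Zero Temperature," in *On Dobrushin's Way*, American Mathematical Society, 2000.

[11] Y. Ginosar and R. Holzman, "The Majority Action on Infinite Graphs: Strings and Puppets," *Discrete Mathematics*, vol. 215, 2000.

[12] O. Tamuz and R. J. Tessler, "Majority Dynamics and the Retention of Information," *Israel Journal of Mathematics*, vol. 206, 2015.

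[13] R. Der, C. L. Epstein, and J. B. Plotkin, "Generalized Population Models and the Nature of Genetic Drift," *Theoretical Population Biology*, vol. 80, 2011.

[14] C. Foucart, "The Impact of Selection in the Λ-Wright–Fisher Model," *Electronic Communications in Probability*, vol. 18, 2013.

[15] D. Monderer and L. S. Shapley, "Potential Games," *Games and Economic Behavior*, vol. 14, 1996.

[16] Y. Babichenko and O. Tamuz, "Graphical Potential Games," *Journal of Economic Theory*, vol. 163, 2016.
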